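# THE VALUE–ORDER CROSSOVER FOR FULLY TRAINED RANKING SURROGATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking surrogates are an alternative to value regression in high-dimensional Bayesian optimization. The crossover theorem behind Order-Preserving Bayesian Optimization (OPBO) compares least squares with the first gradient of a ranking loss, so it does not describe a trained ranking model. We prove an exact crossover for the minimizers of the Pairwise and ListMLE losses, with any ridge penalty or none. The earlier threshold is the limit of infinite penalty, and a suitable finite penalty always lowers it. Without a penalty, the Pairwise threshold is within an absolute constant of the noise variance $\sigma^2$ at every noise level and every ratio $\gamma=d/n<1$. It is at most $1.155\sigma^2$ as $\gamma\to0$, but tends to a limit between $3\sigma^2$ and $3.32\sigma^2$ as $\gamma\to1$. The ListMLE threshold instead tends to exactly $\sigma^2$ as $\gamma\to1$. Training can therefore reverse both the direction of the crossover and the comparison between the two losses.

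## 1 INTRODUCTION

Bayesian optimization chooses its next evaluation by scoring candidates with a surrogate. Only the order of the candidates matters for picking the best one, so the surrogate can be trained with a ranking loss. Two standard choices are the pairwise logistic loss (Burges et al., 2005) and ListMLE (Xia et al., 2008).

The OPBO paper (Anonymous, 2026) studies this choice in a Gaussian single-index model with $d/n\to\gamma$. Its main result, Theorem 7, shows that order beats least squares exactly when a measure of representation difficulty exceeds $C_k(1+\sigma^2)(1-\gamma)$. This threshold decreases with dimension and is smaller for Pairwise than for ListMLE. It does not vanish with the noise.

The ranking directions in that theorem are gradients at the zero model. They are linear in the inputs once the ranks are fixed. A trained surrogate has no such form, and its loss couples all observations. Proportional asymptotics have been developed for nonseparable regression losses (Thrampoulidis et al., 2018) and for the Cox partial likelihood, whose uncensored form is ListMLE (Coolen et al., 2017; Zhang et al., 2022). These works do not cover the all-pairs logistic loss or locate the crossover for either loss.

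We determine the crossover after training. Theorem 2 expresses the threshold through one convex program and recovers the OPBO threshold at the end of the regularization path. Theorem 3, our main result, bounds the unpenalized Pairwise threshold uniformly and evaluates both thresholds as $\gamma\to1$. In that limit ListMLE matches least squares with a known link, although its likelihood is misspecified. Pairwise loses a factor greater than three, because its fit concentrates on a vanishing fraction of extreme observations.

## 2 METHOD

### 2.1 Model and Value Baseline

We observe $n$ independent copies of $(X,Y)$, where

$$X\sim\mathcal N(0,I_d),\qquad U=w_\star^\top X,\qquad S=U+\sigma\xi,\qquad Y=h(S).$$

Here $\|w_\star\|=1$, $\sigma>0$, and $\xi\sim\mathcal N(0,1)$ is independent of $X$. Put $\tau^2=1+\sigma^2$. The link $h$ is strictly increasing and continuously differentiable, with $\mathbb E h(S)^2<\infty$ and $0<\mathbb E h'(S)<\infty$. Its representation difficulty is

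$$\mathcal D_{\rm val}(h)=\frac{\tau^2}{\operatorname{Corr}(S,h(S))^2}-1 .$$

This is at least $\sigma^2$, with equality exactly for affine $h$. By Theorem 7 of Anonymous (2026), the normalized least-squares slope satisfies

$$\widehat v_{\rm val}^\top w_\star\xrightarrow{p}\Big(1+\mathcal D_{\rm val}(h)\frac{\gamma}{1-\gamma}\Big)^{-1/2}\qquad\text{when } d/n\to\gamma\in(0,1).\tag{1}$$

The constants for the initial ranking directions in that theorem are $C_{\rm Pair}=\pi/3$ and $C_{\rm List}\approx1.226$.

### 2.2 Trained Ranking Surrogates

Let $R_i$ be the increasing rank of $Y_i$, and let $\ell(x)=\log(1+e^{-x})$. For predicted costs $u\in\mathbb R^n$, define

$$L_{{\rm Pair},n}(u)=\frac1{n^2}\sum_{R_i<R_j}\ell(u_j-u_i),\qquad L_{{\rm List},n}(u)=\frac1n\sum_i\Big[u_i+\log\frac{\sum_{j:R_j\ge R_i}e^{-u_j}}{n-R_i+1}\Big].$$

Up to positive factors and additive constants, these are the OPBO losses at scores $-u$. With design matrix $\mathbf X$, $k\in\{{\rm Pair},{\rm List}\}$ and $\lambda\ge0$, set

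$$\widehat\theta_{k,\lambda}=\arg\min_\theta\ L_{k,n}(\mathbf X\theta)+\frac\lambda2\|\theta\|^2,\qquad \widehat v_{k,\lambda}=\widehat\theta_{k,\lambda}/\|\widehat\theta_{k,\lambda}\|.\tag{2}$$

These estimators do not depend on $h$.

## 3 THEORETICAL ANALYSIS

### 3.1 A Population Program

Let $U,\xi,G$ be independent standard normals, and put $Z=S/\tau$ and $T=\Phi(Z)$. We work in the space $L^2$ of square-integrable functions of $(U,\xi,G)$. A prime on a random variable denotes an independent copy. The population losses are

$$L_{\rm Pair}(u)=\mathbb E[\ell(u'-u);\,T<T'],\qquad L_{\rm List}(u)=\mathbb Eu+\int_0^1\log\mathbb E[e^{-u}\mid T>t]\,dt.$$

Consider the convex program

$$\min_{\alpha,r\in\mathbb R,\ u\in L^2}\ L_k(u)+\frac\lambda2(\alpha^2+r^2)\quad\text{subject to}\quad\|u-\alpha U-rG\|\le\sqrt\gamma\,r.\tag{3}$$

**Proposition 1 (Well-Posedness).** *Suppose that $\lambda>0$ and $\gamma>0$, or that $\lambda=0$ and $0<\gamma<1$. Then (3) has a unique solution, and it satisfies $\alpha>0$ and $r>0$.*

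For $\gamma<1$, define the *order difficulty* from this solution by

$$\mathcal D_k(\gamma,\lambda)=\frac{1-\gamma}{\gamma}\cdot\frac{r^2}{\alpha^2}.$$

### 3.2 A Crossover for Trained Surrogates

**Theorem 2 (Trained Value–Order Crossover).** *Let $d,n\to\infty$ with $d/n\to\gamma$, under the conditions of Proposition 1. With probability tending to one, (2) has a unique minimizer, and*

$$\widehat v_{k,\lambda}^\top w_\star\xrightarrow{p}(1+r^2/\alpha^2)^{-1/2}.\tag{4}$$

*For $\gamma<1$, this limit strictly exceeds that of least squares if and only if*

$$\mathcal D_{\rm val}(h)>\mathcal D_k(\gamma,\lambda).\tag{5}$$

*As $\lambda\to\infty$, $\mathcal D_k(\gamma,\lambda)\to C_k(1+\sigma^2)(1-\gamma)$. Moreover,*

$$\mathcal D_{\rm Pair}(\gamma,\lambda)=(1-\gamma)\Big[C_{\rm Pair}(1+\sigma^2)-\frac1{2\lambda}+o(\lambda^{-1})\Big].\tag{6}$$

For every $\gamma<1$ and $\sigma$, Eq. (6) gives a trained surrogate that beats least squares on a strictly larger set of links than either initial direction does.

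### 3.3 Where the Threshold Lies

We now compare least squares with ranking losses that are also unpenalized. Write $\mathcal D_k(\gamma)=\mathcal D_k(\gamma,0)$.

One of the limits involves a one-dimensional shape problem. Let $\mathcal A$ be the set of nonzero, centered, nondecreasing functions of $T$ in $L^2$. Let $J(a)=\int p_a^2$ if $a$ has a density $p_a$, and $J(a)=\infty$ otherwise. With $Pa=a-\langle a,U\rangle U$, put

$$J_\star=\inf_{a\in\mathcal A}J(a)\|Pa\|.\tag{7}$$

**Theorem 3 (Unpenalized Thresholds).** *There is an absolute constant $C_0$ such that the following hold for every $\sigma>0$.*

*(a) For all $\gamma\in(0,1)$, $\ \sigma^2<\mathcal D_{\rm Pair}(\gamma)\le C_0\sigma^2$ and $\sigma^2<\mathcal D_{\rm List}(\gamma)$.*

*(b) $\limsup_{\gamma\downarrow0}\mathcal D_{\rm Pair}(\gamma)\le2\sigma^2/\sqrt3$.*

*(c) Problem (7) has a minimizer $a_\sigma$, unique up to scale, and*

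$$\lim_{\gamma\uparrow1}\mathcal D_{\rm Pair}(\gamma)=3\Big(\frac{\tau^2}{\operatorname{Corr}(S,a_\sigma)^2}-1\Big)\in\Big(3\sigma^2,\ \frac{125}{12\pi}\sigma^2\Big].$$

*(d) $\lim_{\gamma\uparrow1}\mathcal D_{\rm List}(\gamma)=\sigma^2$.*

The benchmark $\sigma^2$ is the difficulty of least squares applied to $h^{-1}(Y)$. The factor three in (c) comes from the two ends of the ranking. As $\gamma\uparrow1$, two thirds of $\|Pu\|^2$ is carried by a vanishing fraction of the best and worst observations, and this part contributes nothing to the signal.

### 3.4 From Alignment to Candidate Selection

Suppose a unit direction $v$ selects one of $N\ge2$ independent standard Gaussian candidates. Its expected latent regret is $\kappa_N(1-v^\top w_\star)$, where $\kappa_N>0$ is the expected maximum of $N$ standard normals (Anonymous, 2026, Lemma 9). Say that one estimator *beats* another if its limiting regret is strictly smaller. Eq. (1) and Theorems 2 and 3 then give the following.

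**Corollary 4 (Candidate Selection After Training).** *Let $\lambda=0$.*

1. *If $\mathcal D_{\rm val}(h)>C_0\sigma^2$, Pairwise beats least squares for every $\gamma\in(0,1)$.*
2. *If $2\sigma^2/\sqrt3<\mathcal D_{\rm val}(h)\le3\sigma^2$, Pairwise beats least squares for all small $\gamma$, and least squares beats Pairwise for all $\gamma$ near one.*
3. *For all $\gamma$ near one, ListMLE beats Pairwise. It also beats least squares if $h$ is not affine.*
4. *If $h$ is affine, least squares beats both for every $\gamma\in(0,1)$.*

The crossover in item 2 runs in the opposite direction to the one for initial gradients. It applies to the moderate recoding in the OPBO simulations, where $\sigma=0.5$ and $\mathcal D_{\rm val}\approx0.622$ lies between $0.289$ and $0.75$.

## 4 CONCLUSION

The value–order crossover persists after training, but its location depends on the loss and the penalty. A suitable penalty strictly enlarges the region in which order wins. Without a penalty, the Pairwise threshold has order $\sigma^2$ at every $\gamma<1$. Near $d=n$, ListMLE reaches the known-link benchmark, while Pairwise can lose an advantage that it has in low dimension.

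## A RELATED WORK

Our reduction to (3) uses the convex Gaussian min-max theorem (CGMT) of Thrampoulidis et al. (2015), which builds on work of Gordon and Stojnic. Thrampoulidis et al. (2018) apply it to nonseparable functions of regression residuals, assuming that the associated Moreau envelopes converge. We follow this method and prove the convergence needed for ranking losses.

Coolen et al. (2017) and Massa & Coolen (2024) analyze the Cox partial likelihood by the replica method. Zhang et al. (2022) use the CGMT for a correctly specified hazard model, assuming convergence of certain processes built from a proximal solution. The ListMLE case of (4) is a limit of this known type. We prove it because Theorem 3 needs it under Gaussian noise, where the hazard model is misspecified. To our knowledge, the Pairwise limit and the threshold results of Theorem 3 are new.

Zhang (2026) studies interpolation and separability thresholds for Bradley–Terry regression on comparison graphs. Fan et al. (2019) treat rank correlation estimators with $d/n\to0$, and Hoff & Basu (2026) study the information retained by rank likelihoods. These works do not give alignments for a complete ranking in the proportional regime.

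## B PROOFS

We write $L=L_k$, $V=\alpha U+rG$ and $\varsigma(x)=1/(1+e^{-x})$, and $\varphi$ is the standard normal density. We also write $U=(Z+\sigma B)/\tau$, where $Z,B,G$ are independent standard normals. Define

$$b_{\rm Pair}=T-\tfrac12,\qquad b_{\rm List}=-1-\log(1-T).$$

The OPBO constants are $C_k=\|b_k\|^2/\langle b_k,Z\rangle^2$. Since $\ell(x)=(-x)_++\ell(|x|)$,

$$L_{\rm Pair}=L_0+L_1,\qquad L_0(u)=\mathbb E[(u-u')_+;T<T'],\qquad L_1(u)=\tfrac12\mathbb E\,\ell(|u-u'|).$$

### B.1 Properties of the Losses

**Lemma 5.** *Both losses have the following properties.*

*(i) $L$ is invariant under adding constants, lower semicontinuous, and strictly convex modulo constants on its domain. It satisfies $L(u)\ge L(0)-\langle b_k,u\rangle$, and it is finite if $\mathbb Ee^{-2u}<\infty$.*

*(ii) If $L(u)<\infty$ and $c>0$, then $L(u+cT)<L(u)$.*

*(iii) If $\sup_{c>0}L(cv)<\infty$, then $v$ is a function of $T$.*

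*(iv) Any subgradient $g$ of $L$ at $u$ has the form*

$$\begin{aligned}g&=H(u)-T,&H(x)&=\mathbb E\varsigma(x-u)&&\text{(Pair)},\\ g&=1-e^{-u}\Lambda(T),&\Lambda(t)&=\int_0^t\frac{dy}{\mathbb E[e^{-u};T>y]}&&\text{(List)}.\end{aligned}$$

*Proof.* (i) Strict convexity follows from that of $\ell$, and from Hölder's inequality with its equality case. The lower bound follows from $\ell(x)\ge\log2-x/2$ and from

$$\log\mathbb E[e^{-u}\mid T>t]\ge-\mathbb E[u\mid T>t]\ge-\|u\|(1-t)^{-1/2}.\tag{8}$$

The last bound is integrable, so Fatou's lemma gives lower semicontinuity. For finiteness, $L_{\rm Pair}$ is Lipschitz, and Jensen's inequality gives $L_{\rm List}(u)\le\mathbb Eu+\log\mathbb E[e^{-u}|\log(1-T)|]$.

(ii) For Pairwise, $\ell$ is strictly decreasing. For ListMLE, use $e^{-cT}<e^{-ct}$ on $\{T>t\}$.

(iii) Let $\mu(t)$ be the essential infimum of $v$ on $\{T>t\}$. It is nondecreasing and has at most countably many jumps, so $v\ge\mu(T)$ almost surely. For ListMLE, $L(cv)/c\uparrow\mathbb E[v-\mu(T)]$ as $c\to\infty$, which forces $v=\mu(T)$. For Pairwise, the hypothesis forces $L_0(v)=0$. Then $v\le\mu(t)$ on $\{T<t\}$ for all rational $t$, and again $v=\mu(T)$.

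(iv) Differentiate $L(u+cv)$ at $c=0$ for bounded $v$. The difference quotients inside the integrals are bounded, and Fubini's theorem gives the formulas. □

### B.2 Proof of Proposition 1

**Existence.** By weak lower semicontinuity, it suffices to bound the feasible points with objective at most $L(0)$. For $\lambda>0$ this follows from Lemma 5(i).

For $\lambda=0$, suppose these points are unbounded. Dividing by $(\alpha^2+r^2)^{1/2}$ and taking a weak limit gives a feasible $(\alpha,r,v)$ with $\alpha^2+r^2=1$. By convexity, $L(cv)\le L(0)$ for all $c>0$, so $v$ is a function of $T$. Hence $r=\langle V-v,G\rangle\le\sqrt\gamma r$. This gives $r=0$ and $v=\pm U$, which is impossible because $\sigma>0$.

**Positivity of $r$.** If $r=0$, then $u=\alpha U$. For small $t>0$, the point $(\alpha,t,\alpha U+tG+t\sqrt\gamma\,T)$ is feasible. By convexity and Lemma 5(ii), the term $t\sqrt\gamma\,T$ lowers $L$ by at least $ct$ for some $c>0$. The independent term $tG$ raises $L$ by at most $t^2/2$, and the penalty grows by $O(t^2)$. This contradicts optimality.

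**Optimality conditions.** The point $(0,1,G)$ is strictly feasible, so there is a Lagrange multiplier common to all solutions. It is positive, because $L$ has no minimizer by Lemma 5(ii). The constraint is therefore active at every solution. In particular $\mathbb Eu=0$, since otherwise centering $u$ would make it inactive.

Strict convexity now determines $u$. It also determines $(\alpha,r)$, through the penalty if $\lambda>0$ and through the quadratic $\|u-V\|^2-\gamma r^2$ if $\gamma<1$. Stationarity of the Lagrangian gives $\kappa>0$ and a subgradient $g$ with

$$u+\kappa g=V,\quad\kappa\|g\|=\sqrt\gamma r,\quad\lambda\alpha=-\langle g,U\rangle,\quad\lambda r=\sqrt\gamma\|g\|-\langle g,G\rangle.\tag{9}$$

**Positivity of $\alpha$.** Each formula in Lemma 5(iv) is strictly increasing in $u$ and strictly decreasing in $T$. The equation $u+\kappa g=V$ thus makes $g$ a function of $(S,V)$ that is strictly decreasing in $S$ and strictly increasing in $V$.

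The projection of $g$ on $\operatorname{span}(U,\xi,G)$ therefore has the form $-c_1S+c_2V$. Correlating $g$ with $S-\mathbb E[S\mid V]$ and with $V-\mathbb E[V\mid S]$ shows that $c_1,c_2>0$. By (9), $\alpha=c_1/(c_2+\lambda)>0$. □

### B.3 Proof of Theorem 2

We use the CGMT in the following form (Thrampoulidis et al., 2015, Theorem 3). Let the matrix $\mathbf A$ and the vectors $\mathbf G,\mathbf z$ have independent standard normal entries. Let $\Theta$ and $K$ be compact, and let $\chi$ be continuous on $\Theta\times K$. Put

$$\begin{aligned}\Pi&=\min_{(\alpha,x)\in\Theta}\max_{y\in K}\ y^\top\mathbf Ax+\chi(\alpha,x,y),\\ \widetilde\Pi&=\min_{(\alpha,x)\in\Theta}\max_{y\in K}\ \|x\|\mathbf G^\top y+\|y\|\mathbf z^\top x+\chi(\alpha,x,y).\end{aligned}$$

Then $\mathbb P(\Pi<c)\le2\mathbb P(\widetilde\Pi\le c)$. If the sets are convex and $\chi$ is convex–concave, then also $\mathbb P(\Pi>c)\le2\mathbb P(\widetilde\Pi\ge c)$. The extra coordinate $\alpha$ is obtained from the usual statement by appending $\delta\alpha$ to $x$ and letting $\delta\to0$.

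**Auxiliary problem.** Take $w_\star=e_1$, write $\mathbf X=(\mathbf U,\mathbf A)$ and $\theta=(\alpha,x)$, and condition on the $(U_i,\xi_i)$.

The loss $L_n=L_{k,n}$ is at bounded distance from the support function of a polytope $K$. Its conjugate $L_n^*$ therefore has domain $K$ and is continuous there (Rockafellar, 1970, Theorem 10.2). Thus (2) is of the form $\Pi$, with $\chi=\alpha y^\top\mathbf U-L_n^*(y)+\lambda\|\theta\|^2/2$.

In $\widetilde\Pi$, given $\|x\|=r$, the choice $x=-r\mathbf z/\|\mathbf z\|$ is optimal for every $y$. By the minimax theorem, the resulting value is

$$F_n(\alpha,r)=\tfrac\lambda2(\alpha^2+r^2)+\min\{L_n(u):\|u-\alpha\mathbf U-r\mathbf G\|\le r\|\mathbf z\|\}.$$

This function is convex on $\mathbb R\times[0,\infty)$. Let $F(\alpha,r)$ be the minimum of (3) over $u$ alone. Realize the variables as initial segments of i.i.d. sequences. Almost surely, $\|\mathbf z\|^2/n\to\gamma$ and $\max_i|R_i/n-T_i|\to0$. We show that $F_n\to F$ almost surely at each point with $r>0$, using the identity

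$$L_{{\rm List},n}(u)=\bar u+\int_0^1\log\Big(\operatorname*{avg}_{j:R_j>nt}e^{-u_j}\Big)dt.\tag{10}$$

**Upper limit.** Take a feasible $u$ with finite loss. Move it slightly toward $V$, and then truncate it at a high level. This gives a bounded, strictly feasible function whose loss exceeds $L(u)$ by arbitrarily little. For ListMLE, the truncation is justified by dominated convergence, using (8) and the bound $1+e^{-u}$.

Evaluate this function at the sample points. The resulting vector is eventually feasible. Its loss converges by the strong law for U-statistics, or by the ordinary strong law and (10). Hence $\limsup F_n\le F$.

**Lower limit.** Let $u^n$ attain $F_n$. Its empirical second moments are bounded. Along a subsequence attaining $\liminf F_n$, the empirical law of $(U_i,\xi_i,G_i,R_i/n,u_i^n)$ converges weakly to the law of some $(U,\xi,G,T,\tilde u)$. The means of $u^n$ converge, and $\|\tilde u-V\|\le\sqrt\gamma r$.

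The functions $\ell(x_2-x_1)\mathbf 1\{t_1<t_2\}$ and $e^{-x_1}\mathbf 1\{t_1>t\}$ are nonnegative and lower semicontinuous. The portmanteau theorem, with Fatou's lemma and the empirical form of (8), gives $L(\tilde u)\le\liminf L_n(u^n)$. By Jensen's inequality, replacing $\tilde u$ with $\mathbb E[\tilde u\mid U,\xi,G]$ preserves feasibility and does not increase $L$. Hence $\liminf F_n\ge F$.

**Localization.** By convexity, the convergence is locally uniform on $\{r>0\}$ (Rockafellar, 1970, Theorem 10.8). Let $F_\star=\min F$, and let $\mathcal B$ be a small open disc around the unique minimizer. For some $\delta>0$, eventually $F_n<F_\star+\delta$ at the center and $F_n>F_\star+2\delta$ on $\partial\mathcal B$. Convexity extends the second inequality to all points outside $\mathcal B$.

Apply the second CGMT inequality on a large closed ball in $\theta$. Apply the first on the part of that ball where $(\alpha,\|x\|)\notin\mathcal B$. With probability tending to one, the minimizer over the ball has $(\alpha,\|x\|)\in\mathcal B$. It is then interior, and hence a global minimizer. It is unique by strict convexity, since $(\mathbf 1,\mathbf X)$ has full column rank when $d<n$. This proves (4), and comparison with (1) gives (5).

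**Large penalty.** Write $b=b_k$, and set

$$\alpha_0=\langle b,U\rangle,\qquad r_0=\sqrt\gamma\|b\|,\qquad u_0=\alpha_0U+r_0G+\gamma b.$$

By Lemma 5(i), the solution of (3) satisfies

$$\lambda(F_\star-L(0))\ge\tfrac12\big[(\lambda\alpha-\alpha_0)^2+(\lambda r-r_0)^2\big]-\tfrac12(\alpha_0^2+r_0^2).$$

The point $(\alpha_0,r_0,u_0)/\lambda$ is feasible, and monotone convergence gives

$$\lambda[L(u_0/\lambda)-L(0)]\to-\langle b,u_0\rangle=-\alpha_0^2-r_0^2.$$

Therefore $(\lambda\alpha,\lambda r)\to(\alpha_0,r_0)$, and $r^2/\alpha^2\to\gamma C_k\tau^2$.

For Pairwise, $u\to0$ implies $g\to-b$, so (9) gives $\lambda u\to u_0$ in $L^2$. The maps $x\mapsto\lambda(\varsigma(x/\lambda)-\frac12)$ are uniformly Lipschitz and converge to $x/4$. Thus $g=-b+u_0/(4\lambda)+o(\lambda^{-1})$ in $L^2$. Substituting in (9),

$$\frac{\lambda\alpha}{\alpha_0}=1-\frac{1+\gamma}{4\lambda}+o(\lambda^{-1}),\qquad\frac{\lambda r}{r_0}=1-\frac{1+\gamma+(C_{\rm Pair}\tau^2)^{-1}}{4\lambda}+o(\lambda^{-1}).$$

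These expansions give (6). □

### B.4 Proof of Theorem 3(a)

From now on $\lambda=0$, $\varepsilon=1-\gamma$ and $\nu=\sqrt\varepsilon\,r$. By (9), the coefficients in B.2 are $c_2=\gamma/\kappa$ and $c_1=\alpha c_2$. The projection of $\kappa g$ on $\operatorname{span}(U,\xi,G)$ is therefore $\gamma(rG-\alpha\sigma\xi)$. With (9), this gives

$$\langle u,U\rangle=\alpha,\quad\langle u,\xi\rangle=\gamma\alpha\sigma,\quad\langle u,G\rangle=\varepsilon r,\quad\|Pu\|=\nu,\quad\langle g,u\rangle=0,\tag{11}$$

and

$$\mathcal D_k=\frac{\nu^2}{\gamma\alpha^2}=\frac{\sigma^2\varepsilon\|g\|^2}{\langle g,\xi\rangle^2}.\tag{12}$$

**Lower bound.** Since $g\le1$, it differs from its linear projection. Hence $\gamma r^2>\gamma^2(r^2+\alpha^2\sigma^2)$, which is the inequality $\mathcal D_k>\sigma^2$.

**The Pairwise solution.** In the rest of B.4, $c$ and $C$ are positive absolute constants. Put $s=r/\kappa$ and $W=T+V/\kappa$. Then $\|g\|^2=\gamma s^2$ and $u+\kappa H(u)=\kappa W$. So $u=\psi(W)$ for a smooth increasing $\psi$, and

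$$\zeta:=\frac{\psi'(W)}\kappa=\frac1{1+\kappa H'(u)}\in(0,1).$$

Gaussian integration by parts in $G$ and in $\xi$, together with (11), yields

$$\mathbb E\zeta=\varepsilon,\qquad\beta:=\mathbb E[\zeta\varphi(Z)]=\gamma\alpha\tau/\kappa.$$

Let $q=-\langle g,Z\rangle=\gamma\alpha\sigma^2/(\kappa\tau)$. Then (12) becomes

$$\frac{\sigma^2}{\mathcal D_{\rm Pair}}=\frac{q\beta}{\varepsilon\|g\|^2}.\tag{13}$$

Define the symmetric kernel $p=\varsigma(\operatorname{sign}(T'-T)(u-u'))$, and let $\mathbb E'$ integrate over the copy. Then $g=\mathbb E'[\operatorname{sign}(T'-T)p]$. Since $0\le p\le1$ and $T'$ is uniform,

$$q=\tfrac12\mathbb E[p|Z-Z'|]\ge\mathbb E[p|T-T'|]\ge\tfrac14\mathbb E[(\mathbb E'p)^2].$$

Also $\mathbb E'p\ge|g|$ and $p\ge p(1-p)=\varsigma'(u-u')$. With $j=\mathbb E\varsigma'(u-u')=\mathbb EH'(u)$, we obtain

$$q\ge\tfrac14\max\{\|g\|^2,j^2\}.\tag{14}$$

We have $\varphi(Z)\ge\frac12\min(T,1-T)$. Restricting to $\min(T,1-T)\ge\varepsilon/4$ gives $\beta\ge\varepsilon^2/16$. Hence (13) is at least $\varepsilon/64$, and it remains to treat $\varepsilon$ below a small absolute constant.

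**Small $\varepsilon$.** Jensen's inequality gives $1+\kappa j=\mathbb E\zeta^{-1}\ge1/\varepsilon\ge2$. By Cauchy–Schwarz,

$$2\beta\kappa j\ge\beta\,\mathbb E\zeta^{-1}\ge\big(\mathbb E\sqrt{\varphi(Z)}\big)^2.$$

With (14), this gives $q\beta\ge cj/\kappa$. By (13), it now suffices to prove

$$j\ge cL_0(u)\qquad\text{and}\qquad L_0(u)\ge c\kappa\varepsilon s^2.\tag{15}$$

The identity $\langle g,u\rangle=0$ reads

$$L_0(u)=\tfrac12\mathbb E\big[|u-u'|\,\varsigma(-|u-u'|)\big].$$

Let $\Sigma=\sum_{i\in\mathbb Z}\mathbb P(i\le u<i+1)^2$. Cauchy–Schwarz gives $\mathbb P(i\le|u-u'|<i+1)\le4\Sigma$ for every $i$, so $L_0(u)\le C\Sigma$. Since $j\ge\varsigma'(1)\Sigma$, the first part of (15) follows.

For the second part, (9) gives $\|sG-g\|^2=\varepsilon s^2$. Because $g\le1-T$, we have $sG-g\ge s$ on $\{G\ge2,\ 1-T\le s\}$. Thus $\varepsilon\ge\Phi(-2)\min(s,1)$, and

$$s\le C\varepsilon.\tag{16}$$

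Write $W=M+\tilde s\widetilde G$, where $M=T+\alpha Z/(\kappa\tau)$ and $\widetilde G$ is a standard normal independent of $T$. The lower bound on $\mathcal D_k$ gives $\alpha\sigma\le r$, so $s\le\tilde s\le\sqrt2s$. Also $\alpha/(\kappa\tau)=\beta/(\gamma\tau^2)\le\varepsilon$.

The variable $M$ is increasing in $T$, with density $[1+\alpha/(\kappa\tau\varphi(Z))]^{-1}$. Hence $M$ and $W$ have densities at most one. The density of $M$ is at least $1/17$ on the interval $I$ corresponding to $T\in[\varepsilon/8,1-\varepsilon/8]$.

Let $I^+$ be the $K\tilde s$-neighborhood of $I$. By (16), a large absolute $K$ ensures

$$\mathbb P(W\notin I^+)\le\frac\varepsilon4+2\tilde s\int_K^\infty\Phi(-x)\,dx\le\frac\varepsilon2.$$

Therefore $\int_{I^+}\psi'\ge\kappa\,\mathbb E[\zeta;W\in I^+]\ge\kappa\varepsilon/2$.

For $w\in I^+$, choose a subinterval of $I$ of length $\tilde s$ whose points are all within $(K+1)\tilde s$ of $w$. Consider the event that $M<M'$ both lie in this subinterval, $\widetilde G>K+1$, and $\widetilde G'<-K-1$. It has probability at least $cs^2$, and it implies $W'<w<W$ and $T<T'$. Thus

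$$L_0(u)=\int\psi'(w)\,\mathbb P(W'<w<W,\ T<T')\,dw\ge c\kappa\varepsilon s^2.\qquad\square$$

### B.5 Proof of Theorem 3(b)

The feasible sets increase with $\gamma$, so by B.2 the solutions are bounded for $\gamma\le1/2$. Along a subsequence of any sequence $\gamma\downarrow0$, we have $u\to u_0=\alpha_0U+r_0G$ in $L^2$. Then $g\to g_0=H_0(u_0)-T$, where $H_0(x)=\mathbb E\varsigma(x-u_0)$.

By (9), $g_0$ is orthogonal to $G$ and $U$. This forces $r_0=0$ and $\alpha_0>0$. Since $\langle g_0,\xi\rangle=-\sigma/(2\sqrt\pi\tau)$, Eq. (12) gives

$$\mathcal D_{\rm Pair}\to4\pi\tau^2\|g_0\|^2.$$

The logistic law is a scale mixture of centered normal laws (Andrews & Mallows, 1974). Hence $H_0(\alpha_0U)$ is a mixture, over a random $\rho\in(0,1)$, of the functions

$$\Phi\big(\rho U/\sqrt{2-\rho^2}\big)=\mathbb E_G\,\Phi\big(\rho U+\sqrt{1-\rho^2}\,G\big).$$

Let $\phi_i$ be the orthonormal Hermite coefficients of $\Phi-\frac12$, which vanish for even $i$. The coefficients of $H_0(\alpha_0U)-\frac12$ are then $\phi_i\mu_i$, with $\mu_i=\mathbb E\rho^i$. Orthogonality of $g_0$ and $U$ gives $\mu_1=1/\tau$, so $\tau^{-i}\le\mu_i\le\tau^{-1}$. Therefore

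$$\|g_0\|^2=\sum_i\phi_i^2(1-2\mu_i\tau^{-i}+\mu_i^2)\le\sum_i\phi_i^2(1+\tau^{-2}-2\tau^{-i-1}).$$

For $i=2l-1$ and $x=\tau^{-2}$, the last bracket equals $(1-x^l)+x(1-x^{l-1})\le i(1-x)$. Finally, $\sum_i i\phi_i^2=\mathbb E\varphi(U)^2=1/(2\pi\sqrt3)$. Thus $4\pi\tau^2\|g_0\|^2\le2\sigma^2/\sqrt3$. □

### B.6 Proof of Theorem 3(c)

In B.6 and B.7, $\sigma$ is fixed and $\varepsilon\to0$. By (11), (12) and part (a), $\|u\|=O(\nu)$. We also use the following comparison, valid for both losses:

$$\langle v,G\rangle\ge\sqrt\varepsilon\,\|Pv\|\quad\Longrightarrow\quad L(u)\le L(v).\tag{17}$$

Indeed, such a $v$ is feasible in (3) with parameters $\langle v,U\rangle$ and $\langle v,G\rangle/\varepsilon$.

**Step 1: The cost of the bulk.** The function $\ell(|x|)$ is even, convex on $[0,\infty)$, and has integral $\pi^2/6$. By Pólya's criterion, its Fourier transform $\widehat\ell$ is integrable and satisfies $0\le\widehat\ell\le\pi^2/6$. For $t>0$,

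$$tL_1(tv)=\frac1{4\pi}\int\widehat\ell(\omega/t)\,|\mathbb Ee^{i\omega v}|^2\,d\omega.$$

Put $c_\star=\pi^2/12$. Plancherel's theorem and Fatou's lemma give

$$tL_1(tv)\le c_\star J(v),\qquad\liminf_i t_iL_1(t_iv_i)\ge c_\star J(v),\tag{18}$$

whenever $t_i\to\infty$ and $v_i\to v$ in law.

On $\mathcal A$ we have $L_0=0$, so $c_\star J(a)=\lim_{t\to\infty}tL(ta)$ is convex there. Hodges & Lehmann (1956) proved that a density of unit variance has squared integral at least $3/(5\sqrt5)$. Since $\|Pa\|\ge(\sigma/\tau)\|a\|$ for every function $a$ of $T$, we get $J_\star>0$. A minimizer of (7) with $\|Pa\|=1$ is unique, because the midpoint of two distinct ones would have a smaller value.

**Step 2: The edge profile.** Let $m(x)=\mathbb E(x+G)_+$, so that $m'=\Phi$ and $m(x)-m(-x)=x$. We have

$$\int m(x)m(-x)\,dx=\tfrac16\mathbb E(G+G')_+^3=\frac2{3\sqrt\pi}.$$

By symmetry, inserting a factor $\Phi(x)$ halves this integral. Integration by parts and Fubini's theorem then give

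$$\begin{aligned}
I_1&:=\int_0^\infty\mathbb E[G\,m(G-y)]\,dy=\mathbb Em(G)=\frac1{\sqrt\pi},\\
I_2&:=\int_0^\infty\mathbb E\,m(G-y)^2\,dy=\int m(x)^2\Phi(-x)\,dx=\frac2{3\sqrt\pi},\\
I_3&:=\iint_{y_1>y_2>0}\mathbb E\big(m(G-y_1)-m(G'-y_2)\big)_+\,dy_1dy_2\\
&\ =\int\Phi(x)\int_x^\infty m(-z)\Phi(z)\,dz\,dx=\frac1{3\sqrt\pi}.
\end{aligned}$$

**Step 3: An upper bound on the loss.** Put $\vartheta=\sqrt\pi\,\varepsilon^{3/2}/6$. Fix $\delta>0$ and $a\in\mathcal A$ with $J(a)<\infty$ and $\|Pa\|^2=1/3$. Define

$$s_0=(1+\delta)\tfrac{\sqrt\pi}2\varepsilon,\qquad w=m\Big(G-\frac{1-T}{s_0}\Big)-m\Big(-G-\frac T{s_0}\Big).$$

By Step 2 and the subadditivity of $L_0$,

$$\langle w,G\rangle=(1+\delta+o(1))\varepsilon,\qquad\|w\|^2\le\tfrac23(1+\delta)\varepsilon,\qquad L_0(w)\le2I_3s_0^2.$$

The function $w/\sqrt\varepsilon$ is bounded in $L^2$ and tends to zero pointwise, so it tends to zero weakly. Hence, for small $\varepsilon$, the function $v=t(a+w/\sqrt\varepsilon)$ satisfies the hypothesis of (17) for all $t>0$. Using $\ell(x+y)\le\ell(x)+(-y)_+$ and (18),

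$$L(u)\le c_\star J(a)/t+(1+\delta)^2\vartheta t.$$

Optimizing over $t$, and then over $\delta$ and $a$, gives

$$\limsup\frac{L(u)^2}{4c_\star\vartheta}\le\sqrt3\,J_\star.\tag{19}$$

In particular $L(u)\to0$. Since $L(u)\ge\frac12\ell(2\|u\|)$, it follows that $\nu\to\infty$.

**Step 4: The solution has the edge profile.** The program is invariant under $u(U,\xi,G)\mapsto-u(-U,-\xi,-G)$. Uniqueness therefore gives $\psi(1-w)=-\psi(w)$.

Choose $w_0$ with $\mathbb P(W>w_0)=s$. Then $s\psi(w_0)^2\le\|u\|^2=O(\varepsilon r^2)$. The density $f_W$ is at most one, so

$$\varepsilon=\mathbb E\zeta\le2s+2\psi(w_0)/\kappa\le2s+O(\sqrt{\varepsilon s}).$$

With (16), this shows $s\asymp\varepsilon$. Consequently $\alpha/r=O(\sqrt s)$ and $r\sqrt s\to\infty$.

Now write

$$\frac{W-1}s=G-\frac{1-T}s+\frac\alpha rU.$$

The last term is $O(s^{1/4})$ outside an event of probability $o(s)$. Integrating first over $G$ gives, for each fixed $x$,

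$$s^{-1}\mathbb P(W>1+sx)\to m(-x),\qquad f_W(1+sx)\to\Phi(-x).\tag{20}$$

The first convergence is locally uniform, by monotonicity.

We claim that $\psi_\varepsilon(x):=\psi(1+sx)/r$ converges to $m(x)$. For $y>0$, put

$$Q(y)=\mathbb P(u>ry)/s,\qquad\overline Q(y)=(1-H(ry))/s.$$

Chebyshev's inequality gives $Q(y)=O(y^{-2})$. The function $H$ is the distribution function of $u$ plus independent logistic noise. Hence, for $0<\delta<y$,

$$Q(y+\delta)-e^{-r\delta}/s\le\overline Q(y)\le Q(y-\delta)+e^{-r\delta}/s,$$

and $e^{-r\delta}/s\to0$. By Helly's theorem, along a subsequence both functions converge to one monotone limit $Q_\infty$ at its continuity points.

The equation for $\psi$ says that $\psi_\varepsilon^{-1}(y)=y-\overline Q(y)$. At a continuity point, this converges to $x=y-Q_\infty(y)$. Eq. (20) then gives $Q_\infty(y)=m(-x)$, so $y=m(x)$. This identifies every subsequential limit and proves the claim.

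By symmetry,

$$\frac\varepsilon s=2\int_{-1/(2s)}^\infty\psi_\varepsilon'(x)f_W(1+sx)\,dx,\qquad0\le\psi_\varepsilon'\le1.$$

The integral over $x<-K$ is at most $\psi_\varepsilon(-K)$, and the integral over $x>K$ is at most $\mathbb P(W>1+sK)/s$. Both bounds tend to $m(-K)$. On $[-K,K]$, $\psi_\varepsilon'$ converges weak-star to $\Phi$, and the densities converge in $L^1$. Letting $K\to\infty$,

$$\frac\varepsilon s\to2\int\Phi(x)\Phi(-x)\,dx=\frac2{\sqrt\pi}.\tag{21}$$

Substitute $T=1-sy$. For fixed $(y,B,G)$ we have $\alpha U/r\to0$, and so $u/r\to m(G-y)$. Let $\mathcal E=\{\min(T,1-T)<\sqrt s\}$. Fatou's lemma at both ends, together with (21), gives

$$\begin{aligned}\mathbb E[u^2;\mathcal E]&\ge(2I_2-o(1))sr^2=(\tfrac23-o(1))\nu^2,\\ L_0(u)&\ge(2I_3-o(1))s^2r=(1-o(1))\vartheta\nu.\end{aligned}\tag{22}$$

**Step 5: Identification of the bulk.** We have $W\to T$ in probability and $\|u/\nu\|=O(1)$. The increasing functions $\psi/\nu$ are therefore locally uniformly bounded on $(0,1)$. By Helly's theorem, along a subsequence $u/\nu\to a$ in probability and weakly in $L^2$, where $a$ is a centered nondecreasing function of $T$. In particular $\alpha/\nu\to\langle a,U\rangle$.

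Split $\|Pu/\nu\|^2=1$ over $\mathcal E$ and its complement. Since $\mathbb P(\mathcal E)\to0$, Fatou's lemma and (22) give $\|Pa\|^2\le1/3$.

Next, $L(u)^2\ge4L_0(u)L_1(u)$. Eqs. (18), (19) and (22) then give $J(a)\le\sqrt3J_\star$. So $a\ne0$, and

$$J_\star\le J(a)\|Pa\|\le\sqrt3J_\star\|Pa\|\le J_\star.$$

Thus $a$ minimizes (7) and $\|Pa\|^2=1/3$. By uniqueness, $a$ does not depend on the subsequence. With $\rho=\operatorname{Corr}(S,a)>0$, Eq. (12) yields

$$\mathcal D_{\rm Pair}\to\frac1{\langle a,U\rangle^2}=\frac{3\|Pa\|^2}{\langle a,U\rangle^2}=3\Big(\frac{\tau^2}{\rho^2}-1\Big).$$

**Step 6: Bounds on the limit.** Consider $a_t=Z+t\big(T-\frac12-Z/(2\sqrt\pi)\big)$, which lies in $\mathcal A$ for small $t>0$. The perturbation is orthogonal to $Z$ and $U$, so $\|Pa_t\|=\|PZ\|+O(t^2)$. On the other hand,

$$J(a_t)=\mathbb E\frac{\varphi(Z)}{1+t(\varphi(Z)-\mathbb E\varphi(Z))}=J(Z)-t\operatorname{Var}\varphi(Z)+O(t^2).$$

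So $Z$ is not a minimizer. Hence $\rho<1$, and the limit exceeds $3\sigma^2$.

For the upper bound, rescale the minimizer so that $\|a\|=1$. Since $J$ is convex and homogeneous of degree $-1$, its reciprocal is superadditive on $\mathcal A$. Optimality of $a$ therefore gives

$$\|P(a+tZ)\|\ge\frac{J_\star}{J(a+tZ)}\ge\|Pa\|\Big(1+t\frac{J(a)}{J(Z)}\Big)\qquad(t>0).$$

Differentiate at $t=0$, and use $J(Z)=1/(2\sqrt\pi)$ and the Hodges–Lehmann bound. This gives

$$\frac{\rho\sigma^2}{\tau^2-\rho^2}=\frac{\langle Pa,PZ\rangle}{\|Pa\|^2}\ge\frac{J(a)}{J(Z)}\ge c_{\rm HL}:=\sqrt{\frac{36\pi}{125}}.$$

Since $\tau^2-\rho^2\ge\sigma^2$, we first obtain $\rho\ge c_{\rm HL}$. Then

$$\frac{\tau^2}{\rho^2}-1\le\frac{\sigma^2}{c_{\rm HL}\,\rho}\le\frac{125}{36\pi}\sigma^2.\qquad\square$$

### B.7 Proof of Theorem 3(d)

Put

$$l=\sqrt{2\log(1/\varepsilon)},\qquad\eta=\sqrt\varepsilon/l,\qquad A_0=\frac\tau{\sigma\eta},\qquad c_0=-\mathbb E\log\varphi(Z).$$

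For centered $v$, the ListMLE loss is

$$L(v)=1+\int\varphi(z)\log\mathbb E[e^{-v};Z>z]\,dz.\tag{23}$$

**Upper bound on the loss.** We have

$$\mathbb E[e^{-A_0Z};Z>z]=\frac{e^{-A_0z}}{A_0}\int_0^\infty e^{-y}\varphi(z+y/A_0)\,dy.$$

The integral is at most $\varphi(0)$ and tends to $\varphi(z)$. The reverse Fatou lemma gives $L(A_0Z)\le1-c_0-\log A_0+o(1)$.

Fix $\delta>0$, and let

$$w=\frac{(1+\delta)l}{\varphi(l)}\big(\mathbf 1\{G>l\}-\Phi(-l)\big).$$

Using $\Phi(-l)\le\varphi(l)/l$ and $\varphi(l)=\varepsilon/\sqrt{2\pi}$, we find

$$\langle w,G\rangle=(1+\delta)l,\qquad\|w\|^2=O(l/\varepsilon)=o(\eta^{-2}),\qquad w\ge-1-\delta.$$

Since $\|P(A_0Z)\|=1/\eta$, the function $A_0Z+w$ eventually satisfies the hypothesis of (17). By independence, its loss is $L(A_0Z)+\log\mathbb Ee^{-w}$. Letting $\delta\downarrow0$ gives

$$L(u)\le2-c_0-\log A_0+o(1).\tag{24}$$

**Lower bound on the loss.** Fix $c\in(0,1)$ and put $A=cA_0$. Let $\Xi$ be a unit exponential variable conditioned on $\Xi\le A$, and let

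$$f_2(G)=\frac{(1-G/l)_+}{\mathbb E(1-G/l)_+}.$$

Define a law $\mathbb Q_z$ under which $Z,B,G$ are independent, $Z$ is distributed as $z+\Xi/A$, $B$ is standard normal, and $G$ has density $f_2\varphi$. The Gibbs variational inequality gives

$$\log\mathbb E[e^{-u};Z>z]\ge-\mathbb E_{\mathbb Q_z}u-\operatorname{KL}(\mathbb Q_z\|\mathbb P).\tag{25}$$

We average this inequality over $z\sim\mathcal N(0,1)$.

Since $\mathbb E(G-l)_+^2\le2\varphi(l)/l^3$, we have $f_2=1-G/l+o(\eta)$ in $L^2$. In particular $0\le\mathbb E[f_2\log f_2]\le\|f_2-1\|^2\to0$. The differential entropy of $\Xi$ tends to one. Hence

$$\int\varphi(z)\operatorname{KL}(\mathbb Q_z\|\mathbb P)\,dz=\log A-1+c_0+o(1).$$

The mixture $\int\varphi(z)\mathbb Q_z\,dz$ has density $f_1(Z)f_2(G)$ relative to $\mathbb P$, where

$$f_1(z)=\mathbb E\exp\Big(\frac{z\Xi}A-\frac{\Xi^2}{2A^2}\Big)=\sum_{i\ge0}\frac{\mathbb E\Xi^i}{i!\,A^i}\operatorname{He}_i(z).$$

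Here $\operatorname{He}_i$ is the Hermite polynomial with squared norm $i!$. We have $\mathbb E\Xi\to1$, and $\mathbb E\Xi^i\le2A^{i-2}$ for $i\ge2$. Thus $f_1=1+Z/A+o(\eta)$ in $L^2$. By independence, $\|(f_1-1)(f_2-1)\|=O(\eta/l)$, so

$$f_1f_2=1+Z/A-G/l+o(\eta)\quad\text{in }L^2.$$

Substituting in (23) and (25), and using $\|u\|=O(\nu)$, gives

$$L(u)\ge2-c_0-\log A+\frac{\langle u,G\rangle}l-\frac{\langle u,Z\rangle}A-o(\eta\nu)-o(1).\tag{26}$$

**Comparison.** By (11) and (12),

$$\frac{\langle u,G\rangle}l=\eta\nu,\qquad\langle u,Z\rangle=\frac{\alpha(1+\gamma\sigma^2)}\tau\le\frac{\tau\nu}{\sqrt{\gamma\mathcal D_{\rm List}}}.$$

Eqs. (24) and (26) therefore imply

$$\log\frac1c+\eta\nu\Big(1-\frac\sigma{c\sqrt{\gamma\mathcal D_{\rm List}}}-o(1)\Big)\le o(1).$$

Suppose that $\limsup\mathcal D_{\rm List}>\sigma^2$. For $c$ close enough to one, the bracket is then positive along a subsequence. This contradicts $\log(1/c)>0$. Together with part (a), we conclude that $\mathcal D_{\rm List}\to\sigma^2$. □

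## C LIMITATION

The results concern affine scores, independent Gaussian inputs and Gaussian noise. They do not cover neural surrogates or adaptively collected data. The value baseline is unpenalized least squares, as in the OPBO theorem.

The limits in $\gamma$ and $\lambda$ are taken after $d,n\to\infty$, and we give no rates or simulations. As $\gamma\uparrow1$, all three unpenalized alignments vanish at order $\sqrt{1-\gamma}$, and Theorem 3(c,d) compares their leading constants. We have not computed $C_0$, proved a uniform upper bound for ListMLE, or shown that the thresholds are monotone in $\gamma$.
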